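# Dissipative linear models of nonlinear systems: a local-to-global theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study when linear models identified at different operating regimes belong to a single, globally dissipative nonlinear system. The regimes form any compact, shift-invariant set of constant, periodic or quasi-periodic steady states with a fixed finite set of input frequencies. The supply rate is quadratic and concave in the output. The data are smooth, and the linear models are stable and consistent with the steady states. We prove that a finite-dimensional, strictly incrementally dissipative system reproduces such data if and only if two conditions hold: every linear model is strictly dissipative, and every pair of steady states satisfies the strict dissipation inequality on average. For convex sets of regimes, we also construct an interface that makes the true plant, started near a regime, incrementally dissipative for inputs of any size and speed. The interface is exactly transparent near the interior regimes. For equilibria, we show that a quadratic storage function suffices, and we give conditions under which no extra state is needed.

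*Index Terms*— Dissipativity, identification, nonlinear systems, realization, passivity.

## I. INTRODUCTION

Dissipativity turns a learned model into a tool for control design, because it survives interconnection. Sivaranjani, Agarwal and Gupta [1] proposed identifying a linear model of a nonlinear plant near one operating point and perturbing it until it is strictly dissipative. Strict dissipativity of a linearization is known to extend to a neighborhood of that point [2]. However, a system such as the microgrid in [1] operates at many points, and large disturbances drive it far from all of them. Repeating the identification produces a collection of local models, each with its own storage function. The property needed in that setting is incremental dissipativity [3], which compares any two trajectories. It forces every linearization to be dissipative, but for a given plant the converse fails (see [4] and Example 1).

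This leaves two questions. Which collections of dissipative linear models come from one incrementally dissipative system? What do they allow us to guarantee for the true plant? One might expect causality to impose further constraints linking the models. We show that, for strictly dissipative data, it imposes none. Under the assumptions of Section II, we prove the following.

- The two evident necessary conditions for an incrementally dissipative realization are sufficient (Theorem 1). This also gives an exact test for finitely many multisine experiments (Corollary 1).
- On a convex set of regimes, strict dissipativity of the linearizations alone lets us make the plant itself incrementally dissipative without changing its local behavior (Theorem 2).
- For equilibria, the storage can be quadratic, and in two general cases the order of the linear models suffices (Theorem 3).

We note that realizing a family of linearizations *without* a dissipativity requirement is classical [5]. Steady-state responses can likewise be matched by a copy of the signal generator with output injection [6], and our model builds on that structure. Kernel methods [7] and recurrent networks [8] provide classes of incrementally dissipative models, but do not characterize the data that can be matched. Differential dissipativity [9], [10], which we use in the proofs, certifies a given system through a condition on its whole state space. Passivating transformations [11] change the small-signal response. Our interface is closer in spirit to a reference governor [12], and its analysis uses the standard slow-variation argument [13]. The main new ingredient is a limiter that confines any signal to a thin tube around slowly drifting regimes, passes small deviations unchanged, and has incremental gain arbitrarily close to one.

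Section II states the problem, Section III solves it, and Section IV shows by examples that several features of the results are necessary.

*Notation:* $A'$ is the transpose of $A$, $|\cdot|$ is the Euclidean norm, and $\partial F$ is the Jacobian of $F$. Smooth means $C^\infty$. The difference between two trajectories is denoted by $\Delta$, and the time average over $[0,\infty)$ by $\langle\cdot\rangle$. The letter $\kappa$ denotes a positive constant that may decrease from line to line.

## II. PROBLEM FORMULATION

We consider systems
$$\dot x=f(x,u),\qquad y=g(x,u),\qquad u\in\mathbb R^m,\ y\in\mathbb R^p,\tag{1}$$
with locally bounded measurable inputs, and supply rates
$$s(u,y)=y'Qy+2y'Su+u'Ru,\qquad s_\nu=s-\nu(|u|^2+|y|^2).$$

**Assumption 1.** $Q\le0$, and there is a matrix $K_0$ with $s(u,K_0u)>0$ for all $u\neq0$.

This covers passivity, strict passivity, $\mathcal L_2$ gain and conic sectors, with nondegenerate parameters.

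**Definition 1.** Let $\mathcal X$ be a closed set of states that is forward invariant for all inputs. The system is *strictly incrementally dissipative* (SID) on $\mathcal X$ if there are $\nu>0$ and a locally bounded storage $\mathcal V:\mathcal X\times\mathcal X\to[0,\infty)$, zero on the diagonal, such that any two trajectories satisfy
$$\mathcal V(x_1(T),x_2(T))-\mathcal V(x_1(0),x_2(0))\le\int_0^Ts_\nu(\Delta u,\Delta y)\,dt\quad\text{for all }T\ge0 .$$

The operating inputs are generated by
$$\dot\xi=J\xi,\qquad u=E\xi,\qquad \xi\in\mathbb R^q,$$
where $J=-J'$ and $(E,J)$ is observable. Let $\Gamma$ be the closure of the group $\{e^{Jt}\}$, with Haar probability measure $dk$. The *regimes* form a compact $\Gamma$-invariant set $\Omega\subset\mathbb R^q$. In the regime $\xi(t)=e^{Jt}\xi_0$, the data are the steady output $h(\xi(t))$ and the linear model
$$\delta\dot x=A(\xi)\delta x+B(\xi)\delta u,\qquad \delta y=C(\xi)\delta x+D(\xi)\delta u,\qquad \delta x\in\mathbb R^n.\tag{2}$$
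We write $\mathcal LF=\partial F(\xi)J\xi$ for the derivative along the regimes.

**Assumption 2.** The functions $h,A,B,C,D$ are smooth near $\Omega$. The models (2) are exponentially stable, uniformly over $\Omega$. There is a smooth matrix function $V$ such that, on $\Omega$,
$$\mathcal LV+VJ=AV+BE,\qquad \partial h=CV+DE.\tag{3}$$

**Remark 1.** Equation (3) says that the linear model correctly predicts the effect of a small change of regime.

1. If the data come from a smooth plant with steady state $x=\pi(\xi)$ near $\Omega$, then (3) holds with $V=\partial\pi$.
2. Equilibria correspond to $J=0$ and $E=I$. Then (3) says that $\partial h$ is the DC gain. For finite $\Omega$ this is no restriction, since $h$ can be taken affine near each point.
3. For periodic regimes, the data are a large-signal response together with its linearization, as in harmonic modeling of RF devices [14].

A system *realizes* the data if, for each regime, it has a bounded trajectory with input $E\xi(t)$ and output $h(\xi(t))$, along which its linearization has the same zero-state response as (2).

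**Problem $\mathcal P$:** Decide whether a smooth SID system realizes the data, and construct one if it does.

The answer involves the following conditions, for some $\nu>0$.

- **(C1)** In every regime, the zero-state trajectories of (2) satisfy $\int_0^Ts_\nu(\delta u,\delta y)\,dt\ge0$ for all $T$.
- **(C2)** Any two regimes satisfy $\big\langle s_\nu\big(E\xi_1-E\xi_2,\ h(\xi_1)-h(\xi_2)\big)\big\rangle\ge0$.

*Normalization.* Put $Q_1=Q-\frac\nu2I<0$, $K=-Q_1^{-1}S$ and $\hat R=R-\frac\nu2I-S'Q_1^{-1}S$. Since $u'\hat Ru=\max_ys_{\nu/2}(u,y)$, Assumption 1 gives $\hat R>0$ after decreasing $\nu$. Completing the square gives
$$s_{\nu/2}=|\hat R^{1/2}u|^2-|(-Q_1)^{1/2}(y-Ku)|^2 .$$
We take the two vectors on the right as the new input and output, and again call them $u$ and $y$. It now suffices to obtain dissipativity for the supply $|u|^2-|y|^2$, while (C1) and (C2) give gain bounds strictly below one.

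The matrix $\int_\Gamma k'E'Ek\,dk$ is positive definite and commutes with $J$. After a linear change of $\xi$, we may therefore also assume
$$\langle|Ee^{Jt}\xi|^2\rangle=|\xi|^2 .\tag{4}$$

We close the section with a parameter-dependent form of the standard available storage [15].

**Lemma 1.** If the models (2) are uniformly exponentially stable on $\Omega$ and satisfy (C1), there are $\eta\in(0,1)$ and a smooth $P(\xi)>0$ on an invariant neighborhood of $\Omega$ such that, along (2),
$$\tfrac{d}{dt}\,\delta x'P\delta x\le(1-\eta)|\delta u|^2-|\delta y|^2-\eta|\delta x|^2.\tag{5}$$

*Proof.* Write $(\delta y,\sqrt\eta\,\delta x)=\mathcal O_\xi x_0+\mathcal T_\xi\delta u$ in $L^2(0,\infty)$. Since $e^{Jt}$ is an isometry, the coefficients of (2) depend smoothly on the initial regime in the supremum norm over time. By stability, $\mathcal O_\xi$ and $\mathcal T_\xi$ then depend smoothly on $\xi$ in operator norm near $\Omega$. For small $\eta$, we have $\|\mathcal T_\xi\|^2<1-\eta$ there. Define
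$$x_0'P(\xi)x_0=\sup_{\delta u}\big(\|\mathcal O_\xi x_0+\mathcal T_\xi\delta u\|^2-(1-\eta)\|\delta u\|^2\big).$$
Then $P=\mathcal O_\xi^*\big(I-\mathcal T_\xi\mathcal T_\xi^*/(1-\eta)\big)^{-1}\mathcal O_\xi$ is smooth and positive definite. Concatenating inputs gives (5). ∎

## III. CONSTRUCTION OF DISSIPATIVE NONLINEAR MODELS

### A. Realization of the linear models

**Theorem 1.** Under Assumptions 1 and 2, a smooth SID system realizes the data if and only if (C1) and (C2) hold for some $\nu>0$. In that case, the system can be chosen with $n+q$ states, on a convex state set, and such that any two trajectories with the same input converge exponentially to each other. If $\Omega$ is convex, (C1) implies (C2), with a possibly smaller $\nu$.

*Proof.* For necessity, compare two trajectories with the same initial state whose inputs differ by $\epsilon\,\delta u$. Dividing the dissipation inequality by $\epsilon^2$ and letting $\epsilon\to0$ gives (C1). Applying it to two regimes, dividing by $T$ and letting $T\to\infty$ gives (C2).

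We prove sufficiency in four steps. Replacing $\delta x$ by $P^{1/2}\delta x$ and decreasing $\eta$, we may take $P=I$ in (5). All cutoff functions of $\xi$ below are smooth, take values in $[0,1]$, and are $\Gamma$-invariant. Invariance is obtained by averaging over $\Gamma$.

**Step 1: Extension of the steady-state map.** Define $\Phi_h(\xi)\in L^2(\Gamma;\mathbb R^p)$ by $\Phi_h(\xi)(k)=h(k\xi)$. Time averages equal Haar averages. Thus (C2) and (4) say that $\Phi_h$ has Lipschitz constant less than one on $\Omega$.

Let $\dot\zeta=J\zeta$. By (3), $(\delta x,\delta u,\delta y)=(V\zeta,E\zeta,\partial h\,\zeta)$ is a bounded solution of (2). Averaging (5) gives $\|\partial\Phi_h\|^2\le1-\eta$ on $\Omega$. Integrating this bound along segments proves the last claim of the theorem.

In general, $\Phi_h$ is $\gamma$-Lipschitz, for some $\gamma\in(0,1)$, on a thin compact invariant neighborhood $\Omega'$ of $\Omega$. For nearby pairs of points this follows from the derivative bound, and for the remaining pairs from continuity.

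Set $\Phi_h=0$ outside a ball so large that the Lipschitz constant is preserved. Kirszbraun's theorem [16] states that a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant. Let $\Psi:\mathbb R^q\to L^2(\Gamma;\mathbb R^p)$ be such an extension. For mollifiers $\varrho_j$ with shrinking supports, put
$$h_j(\xi)=\int_{\mathbb R^q}\int_\Gamma\varrho_j(k\xi-\zeta)\,\Psi(\zeta)(k^{-1})\,dk\,d\zeta .\tag{6}$$
This function is smooth and compactly supported. With the unitary operators $(U_kF)(l)=F(lk^{-1})$, we have
$$\Phi_{h_j}(\xi)=\int_\Gamma U_k\,(\varrho_j*\Psi)(k\xi)\,dk .$$
Hence $\Phi_{h_j}$ is $\gamma$-Lipschitz. Since $U_k\Phi_h(k\xi)=\Phi_h(\xi)$, it converges to $\Phi_h$ uniformly on $\Omega'$.

Take a cutoff $\theta$ supported in the interior of $\Omega'$ and equal to one near $\Omega$. For the function $\theta h+(1-\theta)h_j$, the derivative of $\Phi$ is
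$$\theta\,\partial\Phi_h+(1-\theta)\,\partial\Phi_{h_j}+(\Phi_h-\Phi_{h_j})\,\partial\theta .$$
For large $j$, its norm is uniformly below one. Renaming this function $h$, and increasing $\gamma<1$, we have a smooth, compactly supported $h$ that is unchanged near $\Omega$ and satisfies
$$\int_\Gamma|\partial h(k\xi)\,k\zeta|^2dk\le\gamma^2|\zeta|^2\qquad\text{for all }\xi,\zeta.\tag{7}$$

We also extend the linear models. With a cutoff $\theta_0$ that equals one near $\Omega$ and is supported where (5) holds, replace $A$ by $\theta_0A-(1-\theta_0)I$, and multiply $B,C,D,V$ by $\theta_0$. Then $A+A'\le-\eta I$ everywhere.

**Step 2: A storage function for the frozen system.** Consider
$$\dot\xi=J\xi,\quad\dot\zeta=J\zeta,\quad\dot x=Ax+Ba,\quad y=\partial h\,\zeta+Cx+Da,\tag{8}$$
with input $a$. Put $c=E\zeta$ and
$$\ell(c,a)=|c+a|^2-2\eta\,c'a=(1-\tfrac\eta2)|c+a|^2+\tfrac\eta2|c-a|^2 .$$
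We claim that there are a cutoff $\chi$, equal to one near $\Omega$, and a quadratic form $W_\xi(x,\zeta)$ such that
$$\dot W\le\ell(c,a)-|y|^2-\kappa(|x|^2+|\zeta|^2+|a|^2)\tag{9}$$
along (8), provided that $a=0$ wherever $\chi(\xi)=0$. The form is smooth in $\xi$ and independent of $\xi$ outside a ball.

We use the following averaging fact. Let $M(\xi)$ be smooth, symmetric and constant outside a ball, with $\int_\Gamma k'M(k\xi)k\,dk\ge2\kappa I$. Define
$$Y(\xi)=-\int_0^T(1-t/T)\,e^{-Jt}M(e^{Jt}\xi)e^{Jt}\,dt .$$
Integration by parts shows that $\frac d{dt}\zeta'Y\zeta$ equals $\zeta'M\zeta$ minus its average over the next $T$ time units. These averages converge uniformly to the Haar average. Hence, for large $T$,
$$\tfrac d{dt}\zeta'Y\zeta\le\zeta'M\zeta-\kappa|\zeta|^2.\tag{10}$$

First let $\xi\in\Omega$. By (3), $X=x+V\zeta$ solves (2) with input $c+a$ and output $y$. Therefore (5) gives
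$$\tfrac d{dt}|X|^2\le\ell(c,a)-|y|^2-\eta(|c|^2+|a|^2+|X|^2).$$
Let $Y_1$ correspond to $M=E'E$, which is allowed by (4). Then $W_1=|X|^2+\eta\,\zeta'Y_1\zeta$ satisfies (9) for every $a$. By continuity, it does so on an invariant neighborhood $U$ of $\Omega$.

Next let $\xi$ be arbitrary and $a=0$, so that $\ell=|c|^2$. Choose $\beta>0$ with $(1+\beta)\gamma^2<1$. Let $Y_2$ correspond to $M=E'E-(1+\beta)\partial h'\partial h$, which is allowed by (7). We have
$$|y|^2\le(1+\beta)|\partial h\,\zeta|^2+(1+1/\beta)|Cx|^2,\qquad\tfrac d{dt}|x|^2\le-\eta|x|^2 .$$
Thus $W_2=L|x|^2+\zeta'Y_2\zeta$ satisfies (9) for large $L$.

Finally, choose cutoffs $\chi$ and $\theta_1$ supported in $U$, with $\theta_1=1$ on the support of $\chi$. Since $\theta_1$ is constant along (8), the form $W=\theta_1W_1+(1-\theta_1)W_2$ proves the claim. It also satisfies $W\ge\kappa|x|^2-\kappa^{-1}|\zeta|^2$.

**Step 3: The model.** For $b>0$, let $\sigma_b$ be a smooth radial saturation. It is the identity on $|e|\le b$, it satisfies $|\sigma_b|\le2b$, and its Jacobian is symmetric with spectrum in $[0,1]$. Fix $b_0>\max_\Omega|E\xi|$. For small $\lambda\in(0,1)$, define
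$$\begin{aligned}
e&=\sigma_{b_0}(u)-E\xi,\qquad a=\chi(\xi)\sigma_\lambda(e),\qquad r=E'\big(e-(1-\eta)a\big),\\
\dot\xi&=J\xi+\lambda r,\\
\dot x&=A(\xi)x+B(\xi)a-\lambda V(\xi)r,\\
y&=h(\xi)+C(\xi)x+D(\xi)a .
\end{aligned}\tag{11}$$
The signal $r$ is bounded when $\xi$ is in a fixed ball, so $|Ba-\lambda Vr|\le c_0\lambda$, with $c_0$ independent of $\lambda$. Hence the convex set $\mathcal X=\{|x|\le2c_0\lambda/\eta\}\times\mathbb R^q$ is forward invariant for all inputs.

Every regime $\xi(t)$, together with $x=0$ and $u=E\xi$, is a trajectory of (11) with output $h(\xi)$. Along it, write $\zeta=\delta\xi$, so that $\delta a=\delta u-E\zeta$. By (3), the variable $X=\delta x+V\zeta$ satisfies
$$\dot X=AX+B\,\delta u,\qquad\delta y=CX+D\,\delta u ,$$
because the two terms containing $\delta r$ cancel. Thus (11) realizes the data.

**Step 4: Dissipativity.** Linearize (11) along any trajectory in $\mathcal X$. Put
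$$\zeta=\delta\xi,\qquad c=E\zeta,\qquad\hat a=\chi\,\partial\sigma_\lambda(e)\,\delta e,\qquad d=\delta e-\hat a .$$
The matrix $\chi\,\partial\sigma_\lambda$ is symmetric with spectrum in $[0,1]$, so $\hat a'd\ge0$. Also $c+\hat a+d=\partial\sigma_{b_0}(u)\delta u$ has norm at most $|\delta u|$. Expanding its square gives the key inequality
$$2c'(d+\eta\hat a)\le|\delta u|^2-\ell(c,\hat a)-|d|^2.\tag{12}$$

Let $N^2=|\delta x|^2+|\zeta|^2+|\hat a|^2+|d|^2$. On $\mathcal X$, both $x$ and $a$ are $O(\lambda)$. The functions $A,B,C,D,V,\chi,W$ vary only on a compact set, where $r$ is bounded. Consequently, with constants independent of $\lambda$ and of the trajectory,
$$\begin{aligned}
\dot\zeta&=J\zeta+\lambda E'(d+\eta\hat a)+O(\lambda^2N),\\
\delta\dot x&=A\,\delta x+B\hat a+O(\lambda N),\\
\delta y&=\partial h\,\zeta+C\,\delta x+D\hat a+O(\lambda N).
\end{aligned}$$
The first equation and (12) give
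$$\tfrac d{dt}\,\lambda^{-1}|\zeta|^2\le|\delta u|^2-\ell(c,\hat a)-|d|^2+O(\lambda N^2).$$
Since $\hat a=0$ wherever $\chi=0$, inequality (9) applies to $W_\xi(\delta x,\zeta)$ with an error $O(\lambda N^2)$. Adding the two inequalities cancels $\ell$. For small $\lambda$, the form $\mathcal M=W_\xi(\delta x,\zeta)+\lambda^{-1}|\zeta|^2$ is uniformly positive definite and bounded, and
$$\dot{\mathcal M}\le|\delta u|^2-|\delta y|^2-\kappa N^2.\tag{13}$$

Define $\mathcal V$ as the infimum of $\int_0^1\mathcal M\,d\tau$ over $C^1$ paths in $\mathcal X$ joining two states, where $\mathcal M$ is evaluated on the tangent of the path. Evolve such a path under the inputs $(1-\tau)u_1+\tau u_2$. Integrate (13) over $\tau$ and time, and use $\int_0^1|\partial_\tau y|^2d\tau\ge|\Delta y|^2$. This gives the dissipation inequality for $|\Delta u|^2-|\Delta y|^2$, which is $s_{\nu/2}$ in the original coordinates. With $\delta u=0$, inequality (13) gives exponential convergence. ∎

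The same construction settles the case in which only steady states have been measured.

**Corollary 1.** Let Assumption 1 hold. Let $(u_i,y_i)$ be finitely many pairs of $T$-periodic signals, where each $u_i$ is a trigonometric polynomial and each $y_i$ is smooth. They are the inputs and outputs of bounded trajectories of one smooth SID system if and only if, for some $\nu>0$,
$$\int_0^Ts_\nu\big(u_i(t)-u_j(t+\tau),\ y_i(t)-y_j(t+\tau)\big)\,dt\ge0\quad\text{for all }i,j,\tau .$$

*Proof.* Necessity follows as for (C2). Conversely, choose $(E,J)$ to generate the inputs, and let $\Omega$ be the union of the corresponding orbits. Each orbit is a point or an embedded circle. Since $Q-\nu I<0$, the inequality forces equal shifted inputs to have equal shifted outputs. The data therefore define a smooth $h$ on $\Omega$, and $\Phi_h$ is $\gamma$-Lipschitz there with $\gamma<1$.

Form $h_j$ as in (6), with $\Omega'=\Omega$. Let $\mathcal K$ be convolution along the orbits with a smooth probability kernel, chosen so that $h-\mathcal Kh$ is small in $C^1(\Omega)$. The map $\Phi_{\mathcal Kh_j}$ is still $\gamma$-Lipschitz. Convergence of $h_j$ in $L^2$ on each orbit gives $\mathcal Kh_j\to\mathcal Kh$ in $C^1(\Omega)$. Thus $h-\mathcal Kh_j$ can be made arbitrarily small in $C^1(\Omega)$.

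Extend this difference through a fixed tubular neighborhood to a smooth, compactly supported function with small $C^1$ norm, and add it to $\mathcal Kh_j$. The result equals $h$ on $\Omega$ and satisfies (7) with some $\gamma<1$. Steps 2–4 now apply with $\chi=0$, no state $x$, and $W=\zeta'Y_2\zeta$. ∎

### B. A guarantee for the true plant

Now let (1) be a smooth plant. Suppose that it has a smooth steady state $x=\pi(\xi)$ near $\Omega$, meaning that $\mathcal L\pi=f(\pi,E\xi)$. Let (2) be its linearization there. We place the following interface, written in normalized coordinates, between a new input $v$ and the plant:
$$\begin{aligned}
e&=\sigma_{b_0}(v)-E\xi,\qquad a=\sigma_\lambda(e),\qquad u=E\xi+a,\\
\dot\xi&\in J\xi+\lambda E'\big(e-(1-\eta)a\big)-\mathcal N_\Omega(\xi).
\end{aligned}\tag{14}$$
Here $\mathcal N_\Omega$ is the normal cone. The new output is the normalized plant output. In the original coordinates, it is $z=y+K(v-u)$.

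**Theorem 2.** Let Assumption 1 hold and let $\Omega$ be convex. Suppose that the linearizations of the plant are uniformly exponentially stable on $\Omega$ and satisfy (C1). Then there is $\rho>0$ such that, for all small $\lambda$, the following hold.

1. The plant with the interface is SID from $v$ to $z$ on
$$\mathcal X=\{(x,\xi):\ \xi\in\Omega,\ (x-\pi(\xi))'P(\xi)(x-\pi(\xi))\le\rho^2\}.$$
2. Let $\xi^*(t)$ be a regime in the interior of $\Omega$. If $\xi(0)=\xi^*(0)$ and $\sup_t|v-E\xi^*|$ is small enough, then $u=v$ and $z=y$ for all time.
3. If $v=E\xi^*$ for any regime $\xi^*$, then $u=v$ and $z=y$ after a finite time, from every initial state in $\mathcal X$.

*Proof.* In the variable $e^{-Jt}\xi$, equation (14) is a projected differential equation on $\Omega$ with a bounded right-hand side that is Lipschitz in the state. It has a unique solution, whose speed is at most the norm of that right-hand side [17]. Hence, for every input $v$,
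$$\xi\in\Omega,\qquad|\dot\xi-J\xi|\le c_1\lambda,\qquad|u-E\xi|\le2\lambda.\tag{15}$$

*Part 1.* For two solutions, put $c=E\Delta\xi$ and $d=\Delta e-\Delta a$. Averaging $\partial\sigma_\lambda$ along a segment shows that $\Delta a'd\ge0$. The normal cone is monotone, so the calculation in (12) gives
$$\tfrac d{dt}\lambda^{-1}|\Delta\xi|^2\le|\Delta v|^2-\ell(c,\Delta a)\le|\Delta v|^2-(1-\tfrac\eta2)|\Delta u|^2.\tag{16}$$

Now consider the plant under any pair $(\xi,u)$ satisfying (15). The deviation $\tilde x=x-\pi(\xi)$ obeys $\dot{\tilde x}=A\tilde x+O(|\tilde x|^2+\lambda)$. By (5),
$$\tfrac d{dt}\tilde x'P\tilde x\le-\eta|\tilde x|^2+O(|\tilde x|^3+\lambda|\tilde x|).$$
Thus the tube $\tilde x'P\tilde x\le\rho^2$ is invariant if $\rho$ and $\lambda/\rho$ are small. In this tube, the Jacobians of the plant are within $O(\rho+\lambda)$ of those in (2), and $\dot P=\mathcal LP+O(\lambda)$. After decreasing $\rho$ and $\lambda$, inequality (5) gives
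$$\tfrac d{dt}\,\delta x'P(\xi)\delta x\le(1-\tfrac\eta2)|\delta u|^2-|\delta y|^2.\tag{17}$$

The constraints (15) are convex. Given two trajectories, the linear interpolants $(\xi_\tau,u_\tau)$ therefore satisfy them too. Let $\mathcal V_0$ be the infimum of $\int_0^1\partial_\tau x'P(\xi_\tau)\partial_\tau x\,d\tau$ over paths that join $x_1$ to $x_2$ with $(x_\tau,\xi_\tau)\in\mathcal X$. Such paths, with uniformly bounded cost, are obtained by interpolating $P^{1/2}\tilde x$ linearly. Admissible paths remain admissible under the inputs $u_\tau$. Integrating (17) and adding (16) proves Part 1, with storage $\mathcal V_0+\lambda^{-1}|\Delta\xi|^2$.

*Part 2.* We have $u=v$ whenever $|v|\le b_0$ and $|e|\le\lambda$. While this holds and $\xi$ is interior, $\xi-\xi^*$ obeys a linear equation driven by $v-E\xi^*$. Its matrix $J-\lambda\eta E'E$ is Hurwitz by observability. A small enough input deviation therefore keeps these conditions true for all time.

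*Part 3.* Apply (16) to $\xi$ and $\xi^*$. Since $\ell(c,a)\ge\eta|c|^2$, we obtain $c\in L^2$. Here $e=-c$, so $|\dot\xi-J\xi|=O(|c|)$. Hence $\Delta\dot\xi-(J-E'E)\Delta\xi\in L^2$. It follows that $\Delta\xi\to0$, and eventually $|e|\le\lambda$. ∎

### C. Quadratic storage and model order

**Theorem 3.** Let the regimes be equilibria ($J=0$, $E=I$), and let Assumptions 1 and 2, (C1) and (C2) hold. Then the data are realized by a smooth system that is SID on all of $\mathbb R^N$, with storage $|x_1-x_2|^2$. One can take

1. $N=n+m$ in general;
2. $N=n$ if $\Omega$ is finite;
3. $N=n$ if $\Omega$ is convex, $n>m$, and $B$ has rank $m$ on $\Omega$.

The order $n$ is the least possible whenever one of the linear models is minimal.

*Proof.* Take $P=I$, $V=-A^{-1}B$, and $h$ as in Step 1, so that $\|\partial h\|\le\gamma<1$. Call a quadruple $(A,B,C,D)$ *$\kappa$-strict* if, for all $x$ and $u$,
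$$2x'(Ax+Bu)+|Cx+Du|^2\le|u|^2-\kappa(|x|^2+|u|^2).$$
These quadruples form a convex set.

Suppose we have a smooth map $x^*:\mathbb R^m\to\mathbb R^N$ with bounded derivative, and smooth $N$-state realizations $(\hat A,\hat B,\hat C,D)$ of the linear models near $\Omega$. Suppose that, on $\Omega$, they are $\kappa$-strict and satisfy $\hat A\,\partial x^*+\hat B=0$. Define
$$\Lambda_1=(\hat A,\,-\hat A\,\partial x^*,\,\hat C,\,\partial h-\hat C\,\partial x^*),\qquad\Lambda_0=(-\mu I,\,\mu\,\partial x^*,\,0,\,\partial h).$$
On $\Omega$, the quadruple $\Lambda_1$ equals the given realization. It is therefore $\kappa$-strict on the support of some cutoff $\chi(u)$ that equals one near $\Omega$. For small $\mu>0$, the quadruple $\Lambda_0$ is $\kappa$-strict everywhere.

Choose a logarithmic cutoff $\psi$ with values in $[0,1]$, equal to one near $0$, supported in $[0,\epsilon]$, and with $|t\psi'(t)|\le\epsilon$. With $e=x-x^*(u)$ and $\varphi=\chi(u)\psi(|e|)$, set
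$$\dot x=-\mu e+\varphi\,(\hat A(u)+\mu I)e,\qquad y=h(u)+\varphi\,\hat C(u)e .$$
This system realizes the data. Its Jacobian is $\varphi\Lambda_1+(1-\varphi)\Lambda_0+O(\epsilon)$, which is $\kappa$-strict everywhere for small $\epsilon$. Averaging the Jacobian along a segment gives $\frac d{dt}|\Delta x|^2\le|\Delta u|^2-|\Delta y|^2$. It remains to find $x^*$ and the realizations.

*Case 1.* Choose $L>\sup\|V\|$, and put $Z=V/L$ and $\tilde V=L(I-Z'Z)^{1/2}$. Append the unobservable state $\dot x_2=\mu_0(\tilde Vu-x_2)$. For small $\mu_0$, the augmented model is $\kappa$-strict. Its steady-state gain from input to state is
$$\begin{bmatrix}V\\\tilde V\end{bmatrix}=O\begin{bmatrix}0\\LI\end{bmatrix},\qquad O=\begin{bmatrix}(I-ZZ')^{1/2}&Z\\-Z'&(I-Z'Z)^{1/2}\end{bmatrix}.$$
The matrix $O$ is the standard orthogonal dilation of $Z$. Changing the state by $O'$ preserves strictness, and we take $x^*(u)=(0,Lu)$.

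*Case 2.* Keep the given realizations. Take $x^*(u)=V(\alpha)(u-\alpha)$ near each $\alpha\in\Omega$, and cut it off elsewhere.

*Case 3.* The matrix $V'V$ is a Riemannian metric on a convex neighborhood of $\Omega$. By the Nash–Kuiper theorem [18], every Riemannian metric on such a domain is induced by a $C^1$ immersion into $\mathbb R^n$ when $n>m$. Mollifying gives a smooth $x^*$ for which $(\partial x^*)'\partial x^*$ is as close to $V'V$ near $\Omega$ as we wish. We cut off $x^*$ away from $\Omega$.

On a convex set, the orthogonal complements of the ranges of $V$ and $\partial x^*$ have smooth orthonormal frames. Let $T$ map $V$ to $\partial x^*$ and the first frame to the second. Then $T'T$ is close to $I$. Hence $(TAT^{-1},TB,CT^{-1},D)$ is $\kappa$-strict and has the required steady-state gain. ∎

**Algorithm 1** (Construction of a global dissipative model)

1. Check (C1) and (C2). If they fail for every $\nu>0$, no smooth SID system realizes the data.
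2. Normalize the supply rate and compute $P$ and $\eta$.
3. Extend $h$ and the linear models as in Step 1, and choose $\chi$ as in Step 2.
4. Return (11), with $\lambda$ small enough for (13).

**Remark 2.** We add three comments.

1. The factor $\eta$ in (11) and (14) is what makes the limiter work. While a deviation passes through unchanged, the state $\xi$ adapts only $\eta$ times as fast as when the deviation is blocked. By (16), the incremental gain is then at most $(1-\eta/2)^{-1/2}$.
2. For passivity, Theorem 3 says that $(x,u)\mapsto(-2f,g)$ is monotone. The data are thus realized by linear storage elements connected to one static monotone multiport.
3. The dissipativity guarantees hold for all inputs, but the accuracy is local. The models match the steady states and linearizations, and we make no claim about large transients. The interface slows such transients, and $\lambda$ may have to be small.

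## IV. CASE STUDIES

All three examples use the supply $|u|^2-|y|^2$ and constant regimes $u=\alpha$.

*Example 1: The interface is needed.* Consider
$$\dot x=-x+u,\qquad y=\gamma\sin(Nx)(u-x),\qquad0<\gamma<1.$$
Its linearizations have transfer functions $\gamma\sin(N\alpha)\,s/(s+1)$, with gain at most $\gamma$. Along $u=1$ with $x(0)=0$, the perturbation $\delta u=1$ gives
$$\delta y=\gamma e^{-t}\big(Nx\cos(Nx)+\sin(Nx)\big),\qquad x=1-e^{-t}.$$
The $L^2(0,1)$ norm of $\delta y$ grows like $N$. So the incremental gain of the plant can be arbitrarily large. Theorem 2 reduces it below one on any compact interval of operating points, without changing the response near the interior ones.

*Example 2: Strictness is needed.* On an interval, let $h(\alpha)=\alpha$ and
$$G_\alpha(s)=\frac{1-\tau(\alpha)s}{1+\tau(\alpha)s},$$
with $\tau>0$ smooth. These data satisfy (C1) and (C2) with $\nu=0$. Suppose that a smooth system with incremental gain at most one has these linearizations along a continuous branch of exponentially stable equilibria. We show that $\tau$ must be constant.

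Fix an interior $\alpha$. Let $F(v)\in L^2(\mathbb R)$ be the output deviation caused by a small, continuous, compactly supported input deviation $v$. Let $F_2$ be the second derivative of $F$ at zero. We have $\|\partial F(\epsilon w)v\|^2\le\|v\|^2$, with equality at $\epsilon=0$ because $G_\alpha$ is all-pass. Differentiating in $\epsilon$ gives $\int F_2(w,v)\,G_\alpha v\,dt=0$.

The trilinear form $\int F_2(w,v_1)\,G_\alpha v_2\,dt$ is therefore symmetric in its first two arguments and antisymmetric in its last two. Such a form vanishes. Since $G_\alpha$ is unitary on $L^2(\mathbb R)$, we get $F_2=0$. Letting $w$ equal one on longer and longer intervals gives $\partial_\alpha G_\alpha=0$.

In contrast, by Theorem 1, the data $(\gamma h,\gamma G_\alpha)$ on a compact interval are realizable for every $\tau$ and every $\gamma\in(0,1)$.

*Example 3: Curvature can force extra states.* Let $\Omega$ be the unit disc in $\mathbb R^2$, and take
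$$h(\alpha)=\gamma\alpha,\qquad G_\alpha(s)=\gamma\,\frac{1-\tau s}{1+\tau s}\,I_2,\qquad\tau=\frac4{(1+|\alpha|^2)^2},\qquad0<\gamma<1.$$
Here $n=m=2$, and Theorem 3 gives a realization with four states. Suppose that a two-state system with storage $|\Delta x|^2$ has these linearizations along a smooth family of equilibria $x^*(\alpha)$.

By minimality, $\partial x^*$ is invertible. In the coordinates $\delta x=\partial x^*\zeta$, the linearization is $\tau\dot\zeta=\delta u-\zeta$, $\delta y=\gamma(2\zeta-\delta u)$. Put $w=\delta u-\zeta$, and take $\zeta$ and $w$ along an eigenvector of $(\partial x^*)'\partial x^*$ with eigenvalue $\mu$. The dissipation inequality becomes
$$(2\mu/\tau)\,\zeta w\le(\zeta+w)^2-\gamma^2(\zeta-w)^2 .$$
It forces $2\gamma^2\tau\le\mu\le2\tau$. Since $\int_\Omega\tau=2\pi$, the immersed disc $x^*(\Omega)$ has area at least $4\pi\gamma^2$, counted with multiplicity. Since $\tau=1$ on the boundary, its boundary curve has length at most $2\sqrt2\,\pi$. The isoperimetric inequality gives $4\pi\gamma^2\le2\pi$.

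Thus no such two-state system exists when $\gamma>1/\sqrt2$, and the condition $n>m$ in Theorem 3 cannot be weakened to $n\ge m$. The obstruction is that $\tau|d\alpha|^2$ is the metric of a hemisphere, which cannot be flattened with small distortion.

## V. CONCLUSION

We characterized the consistent collections of steady states and stable linear models, with finitely many input frequencies, that belong to one strictly incrementally dissipative nonlinear system. The conditions involve only one model or two steady states at a time. On convex sets of regimes, a locally transparent interface turns the local property into a guarantee for the true plant under arbitrary inputs. Finding the fastest such interface for a given dissipativity margin remains open.
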